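# Helper Strings: How Much a Fuzzy Extractor Must Store to Correct Worst-Case Bit Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the length of the public helper string of a fuzzy extractor in the model of Dodis, Ostrovsky, Reyzin and Smith. Inputs have $n$ bits, any $t$ bit errors are tolerated with probability 1, and the $\ell$-bit key is $\epsilon$-close to uniform for every source of min-entropy $m$. We prove two results, both for $\epsilon\le 1/4$.

- Suppose the entropy loss $m-\ell$ is at least a large constant times $t\log(2n/t)+\log(n/\epsilon)$. Then, up to an additive $O(\log(n/\epsilon))$, the shortest helper string has length
$$\Theta\Big(\frac{t(t+\ell)}{s}+t\sqrt{\frac{\ell}{s}}\Big),\qquad\text{where } s=\frac{m}{\log(2n/(m-\ell))}.$$
This can be far below $t$, whereas a secure sketch needs $t\log(n/t)$ bits. The construction that covers this whole range is not efficient.

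- Suppose the error rate is a constant $\tau\in(0,1/4)$, $m=n-o(n)$, $\epsilon\ge 2^{-o(n)}$, and $\ell$ tends to infinity but is $o(n)$. Then the shortest helper string has length $(F(\tau)+o(1))n$, where
$$F(\tau)=\frac1{\ln 2}\,\sup_{\beta\ge0}\Big(2\tau\beta-\int_0^1\ln\cosh(\beta u)\,du\Big).$$
Every rate above $F(\tau)$ is attained in polynomial time.

The second result rests on an isoperimetric inequality for many mutually distant subsets of the cube, whose exponent is sharp.

**Key words.** fuzzy extractors, helper data, secure sketches, isoperimetric inequalities, correlated sampling

## 1 Introduction

A device that derives its key from a noisy physical reading does not have to store the key, but it does have to store something. A *fuzzy extractor*, as defined by Dodis, Ostrovsky, Reyzin and Smith [DORS08], turns a reading $w$ into a key $R$ and a public helper string $P$. Later, $P$ and any reading $w'$ close to $w$ give back $R$. This work is about how short $P$ can be.

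The constructions of [DORS08] put a *secure sketch* into $P$, that is, a string that allows all of $w$ to be recovered from $w'$. A sketch must tell apart the points of a ball of radius $t$, so it has at least $t\log(n/t)$ bits. The syndrome construction meets this bound up to a constant factor. However, a fuzzy extractor has to recover only $R$, and the bound does not apply to it.

For a concrete example, consider a chip with a long, nearly uniform $n$-bit fingerprint, of which any 5% may change. Suppose it needs a 128-bit key. A sketch of the fingerprint takes more than $0.28n$ bits. Sketching only a prefix brings this down to about $0.2n$. The prefix cannot be shortened further, because all the errors may fall inside it. We will see that for large $n$, $0.022n$ bits are enough and $0.021n$ bits are not.

**The Model.** We use the main definition of [DORS08], over the binary Hamming metric. Security is information-theoretic and holds for all sources of min-entropy $m$. Correctness holds with probability 1, so the errors may depend on both $w$ and $P$. This matters: if the errors are independent of $P$ and occasional failure is allowed, one can sketch a small random sample of $w$, and our lower bounds do not apply. Throughout, $\epsilon\le1/4$.

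**General Results.** Define
$$s=\frac{m}{\log\big(2n/(m-\ell)\big)},\qquad \Phi=\frac{t^2}{s}+\frac{t\ell}{s}+t\sqrt{\frac{\ell}{s}}. \tag{1}$$
Every fuzzy extractor needs $\Omega(\Phi)-O(1)$ helper bits (Theorem 3.3). Conversely, $O(\Phi+\log(n/\epsilon))$ bits suffice (Theorem 4.2) whenever
$$m-\ell\ \ge\ C\big(t\log(2n/t)+\log(n/\epsilon)\big), \tag{2}$$
where $C$ is an absolute constant. Up to the constant and an additive $O(\log n)$, this is the entropy loss that [DORS08] incur with good codes. Here are some consequences, all under (2).

- For $m=\Omega(n)$, $\ell=O(\log n)$ and $\epsilon=1/\mathrm{poly}(n)$, a helper string of $O(\log n)$ bits exists if and only if $t=O(\sqrt{n\log n})$.
- For $m=n/2$ and $\ell=n/4$ we get $\Phi=\Theta(t)$. So the factor $\log(n/t)$ is unnecessary even for keys of linear length.
- For $t=o(n)$, $\Phi$ has the order of the length of a sketch only if $\ell=\Omega(m)$ and $\log(n/(m-\ell))=\Omega(\log(n/t))$.
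- Set difference over a universe of size $n$ is the same metric. For $\ell\le s$, the $t\log(n+1)$ bits of PinSketch [DORS08] can be replaced by $O(t+\log(n/\epsilon))$ bits, if running time is disregarded.

**The Exact Rate.** Fix an error rate $\tau\in(0,1/4)$. Let $m=n-o(n)$, $\epsilon\ge2^{-o(n)}$, $\ell\to\infty$ and $\ell=o(n)$. We show that the optimal number of helper bits per input bit is the function $F(\tau)$ of the abstract (Corollary 5.5). For small $\tau$ it is about $6\tau^2/\ln2$.

The corresponding question for secure sketches amounts to finding the optimal rate of binary codes, which is open. Sketching a prefix of about $4\tau n$ bits with a low-rate code gives helper rate $4\tau$, and by the Plotkin bound no other prefix length does better. We have $F(\tau)<4\tau$ on all of $(0,1/4)$.

| Error rate $\tau$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|---|
| Sketch of the best prefix, $4\tau$ | 0.04 | 0.20 | 0.40 | 0.60 | 0.80 |
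| Optimum, $F(\tau)$ | 0.00087 | 0.0218 | 0.0899 | 0.214 | 0.422 |

*Table 1: Helper bits per input bit, for short keys and nearly uniform sources.*

**Our Constructions.** We give three, and none of them recovers $w$.

The first uses a noisy copy of $w$ as the secret. The copy is drawn by correlated sampling, so that neighbors of $w$ tend to draw the same one. The main difficulty is to make a short list of sampling tables work for all sources at once. This construction matches the lower bound throughout (2), but it is not efficient.

The second runs in polynomial time. It requires $m\ge\mu n$ for a constant $\mu$, and $t,\ell,\log(1/\epsilon)\le cn$ for a small $c=c(\mu)$. It stores $O(t^2/n+\ell+\log(n/\epsilon))$ bits, which matches the first when $\ell=O(t^2/n)$.

The third also runs in polynomial time, and approaches the rate $F(\tau)$.

**Relation to Previous Work.** The lower bounds of [DORS08, Appendix C] concern key length and residual entropy. Canetti et al. [CFPRS21] build fuzzy extractors without sketches, for structured sources. For independent random noise and a known source, the tradeoff between communication and key length is well understood [AC98, CN00, GR16]. There the communication is proportional to the key length, and nothing like the term $t^2/s$ appears. We know of no earlier determination of the helper length for worst-case errors.

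The closest work is that of Fuller, Reyzin and Smith [FRS16]. They observe that a helper string partitions the cube by key, and that the possible inputs lie deep inside the parts. They bound the number of such points by Harper's theorem [Har66], in order to rule out fuzzy extractors for certain families of sources. Lemma 3.1 is their observation. For uniform sources, a bound of order $t^2/n+t\sqrt{\ell/n}$ follows from their method. What we add is the dependence on $m$, the matching constructions, and the exact rate. For small $\tau$, Harper's theorem yields only a third of $F(\tau)$.

Lemma 5.1 applies Marton's coupling [Mar86] to many sets simultaneously. Spectral bounds for several distant sets appear in [CGY96], but we have not seen the sharp exponent before. Construction 1 uses the correlated sampling of [KT02, Hol07] in the manner of padded decompositions [CKR04], and its analysis is a reconstruction argument in the spirit of [Tre01]. Construction 2 uses the signed sums of [AMS99] as a randomized version of the biometric embeddings of [DORS08]. Construction 3 uses Forney's concatenation and decoding [For66].

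## 2 Preliminaries

We write $\log$ for the base-2 logarithm, $h_2$ for binary entropy, $U_\ell$ for a uniform $\ell$-bit string, and $\mathbf{SD}$ for statistical distance. The parameters $n,\ell,t$ are positive integers with $t\le n$.

### 2.1 Hamming Spaces

The distance between two words of $\Omega^N$ is the number of positions where they differ. The distance between two sets is the least distance between their elements. We write $A^r$ for the set of words within distance $r$ of $A$. The *density* of $A$ is $\operatorname{vol}(A)=|A|/|\Omega|^N$.

### 2.2 Min-Entropy and Strong Extractors

The min-entropy of $W$ is $\mathbf H_\infty(W)=-\log\max_w\Pr[W=w]$. The average min-entropy is $\tilde{\mathbf H}_\infty(W\mid I)=-\log \mathbb E_{i}\,2^{-\mathbf H_\infty(W\mid I=i)}$. We use the following known facts.

**Fact 2.1.**

(a) Conditioning further on a variable with at most $2^\lambda$ values lowers average min-entropy by at most $\lambda$ [DORS08, Lemma 2.2].

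(b) If $H_X$ is a random universal hash function with $\ell$ output bits, then $(H_X(W),X,I)$ is within $\frac12\big(2^{\ell-\tilde{\mathbf H}_\infty(W\mid I)}\big)^{1/2}$ of $(U_\ell,X,I)$ [DORS08, Lemma 2.4]. With Toeplitz matrices, the length of $X$ is at most the input length plus $\ell$.

(c) For every $\eta\in(0,1)$ there is a function $\mathsf{Ext}$ from $n$ bits to $\ell$ bits, with a seed $X$ of $O(\log(2n/\eta))$ bits, such that $(\mathsf{Ext}(W;X),X,I)$ is within $2\eta$ of $(U_\ell,X,I)$ whenever $\tilde{\mathbf H}_\infty(W\mid I)\ge\ell+3\log(1/\eta)+O(1)$. This combines the nonexplicit strong extractors of [RT00] with [DORS08, Lemma 2.3].

### 2.3 Fuzzy Extractors and Helper Length

**Definition 1** ([DORS08]). An *$(n,m,\ell,t,\epsilon)$-fuzzy extractor* is a pair of randomized procedures. $\mathsf{Gen}$ maps $w\in\{0,1\}^n$ to a key $R\in\{0,1\}^\ell$ and a helper string $P$. $\mathsf{Rep}$ maps a word and a helper string to a key. We require:

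1. *Correctness.* For every output $(R,P)$ of $\mathsf{Gen}(w)$ and every $w'$ within distance $t$ of $w$, $\mathsf{Rep}(w',P)=R$.
2. *Security.* If $\mathbf H_\infty(W)\ge m$ and $(R,P)\leftarrow\mathsf{Gen}(W)$, then $\mathbf{SD}((R,P),(U_\ell,P))\le\epsilon$.

The extractor is *average-case* if security also holds given any $I$ with $\tilde{\mathbf H}_\infty(W\mid I)\ge m$. It is *efficient* if both procedures run in polynomial time. It has *helper length* $h$ if $P$ takes at most $2^h$ values.

We call $\mathbf{SD}((R,P),(U_\ell,P))$ the *error*. Truncating the key does not increase the error. Conditioning on an event of probability $1-\xi$ changes it by at most $2\xi$, since each of the two distributions moves by at most $\xi$.

## 3 Lower Bounds from Isoperimetry

### 3.1 From Fuzzy Extractors to Separated Sets

If there are few helper strings, one of them serves many inputs. Those inputs split by key into large sets that lie far apart.

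**Lemma 3.1.** *Suppose an $(n,m,\ell,t,\epsilon)$-fuzzy extractor with $\epsilon\le1/4$ has helper length $h$. Then every $S\subseteq\{0,1\}^n$ with $|S|\ge2^m$ contains $K>2^{\ell-1}$ sets, each of size at least $2^{-h-\ell-4}|S|$, whose pairwise distances exceed $2t$.*

*Proof.* Let $W$ be uniform on $S$. Call $p$ good if $R$, conditioned on $P=p$, is within $1/3$ of uniform. By Markov's inequality, $P$ is good with probability at least $1/4$. Fix a good $p$ with $\Pr[P=p]\ge2^{-h-2}$.

If a fraction $\varphi$ of the keys $r$ have $\Pr[R=r\mid P=p]<2^{-\ell-2}$, then $\frac34\varphi\le\frac13$. So more than half of the keys satisfy $\Pr[R=r,P=p]\ge2^{-h-\ell-4}$. For each such key, let $A_r$ be the set of $w\in S$ on which $\mathsf{Gen}$ can output $(r,p)$. These sets have the stated size.

If two of them were within distance $2t$, some $w'\in\{0,1\}^n$ would be within distance $t$ of both. Then $\mathsf{Rep}(w',p)$ would have to equal two different keys. ∎

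### 3.2 The General Bound

The next lemma collects consequences of standard inequalities for product spaces. It is proved in Appendix A.

**Lemma 3.2.** *Let $K\ge2$ subsets of $\Omega^N$ have density at least $\alpha>0$ and pairwise distances greater than $t$. Then*
$$\text{(a) }\log\frac1\alpha\ge\frac{t^2}{2N},\qquad \text{(b) }\log\frac1{K\alpha}\ge\frac{t\log K}{N},\qquad \text{(c) }\log\frac1{K\alpha}\ge\frac t6\sqrt{\frac{\ln K}{N}}-1 .$$

None of these bounds depends on $|\Omega|$. We therefore choose a source that packs its entropy into as few symbols as possible.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For all integers $1\le\ell<m\le n$ and all $\epsilon\le1/4$, the helper length of an $(n,m,\ell,t,\epsilon)$-fuzzy extractor satisfies $h\ge c\,\Phi-6$.*

*Proof.* Put $s_0=m/\log(2n/m)$, $q=\lfloor n/m\rfloor+1$ and $N=\lceil m/\log q\rceil$. Since $N\le m$, we can fix $N$ disjoint blocks of $q-1$ positions. Let $S$ consist of the strings that have at most one 1 in each block and are 0 elsewhere. Then $S$ is a copy of $\Omega^N$ with $|\Omega|=q$, and $|S|\ge2^m$.

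Changing one symbol flips at most two bits. So the sets of Lemma 3.1 are more than $t$ symbols apart, and in particular $1\le t<N\le m$. Since $\log q\ge\frac12\log(2n/m)$, it follows that $N\le2m/\log q\le4s_0$.

Apply Lemma 3.2(a) to the sets obtained when the key is truncated to one bit. Apply (b) and (c) to the sets obtained from the full key, for which $K\alpha\ge2^{-h-5}$ and $\log K\ge\ell/2$. Together these give
$$h+6=\Omega\Big(\frac{t^2}{s_0}+\frac{t\ell}{s_0}+t\sqrt{\frac\ell{s_0}}\Big). \tag{3}$$
If $\ell\le m/2$, then $s\ge s_0/2$ and we are done.

Now let $\ell>m/2$. Then (3) gives $h+6=\Omega(t\log(2n/m))$. Apply Lemma 3.1 again, with $S$ an $m$-dimensional subcube, and take neighborhoods inside $S$. The $t$-neighborhoods of the $K$ sets are disjoint, so one set $A$ has $|A^t|<2^{m-\ell+1}$.

For any set $B$, the set $B^1$ spans at least $m|B|/2$ edges of the cube. By the edge-isoperimetric inequality [Har64], it spans at most $\frac12|B^1|\log|B^1|$. Hence $|A^{i+1}|\ge|A^i|\cdot m/(m-\ell+1)$ for $0\le i<t$. Since $|A|\ge2^{m-h-\ell-4}$, we get
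$$h+5\ge t\log\frac m{m-\ell+1}.$$
The two bounds suffice, because $t,\ell\le m$ implies
$$\Phi\le3t\log\frac{2n}{m-\ell}\le6t\log\frac{2n}m+3t\log\frac m{m-\ell+1}.\qquad ∎$$

## 4 Constructions for Nonuniform Sources

### 4.1 Matching the Lower Bound

**Correlated Sampling.** Fix $\theta>0$, and define $\rho<1/2$ by $(1-\rho)/\rho=e^{2\theta}$. Let $Q_w$ be the distribution obtained by flipping each bit of $w$ independently with probability $\rho$. Put $\Gamma=e^{2\theta t}$. If $w'$ is within distance $t$ of $w$, then
$$Q_w(c)/\Gamma\le Q_{w'}(c)\le\Gamma Q_w(c)\quad\text{for all }c. \tag{4}$$

A *table* is an infinite sequence of independent uniform pairs $(c,u)\in\{0,1\}^n\times[0,\Gamma]$. The *center* of $w$ in the table is the string $c$ in the first pair with $u\le Q_w(c)$. Almost surely a finite prefix of the table determines all centers.

Call $w$ *deep* in the table if the first pair with $u\le\Gamma Q_w(c)$ also has $u\le Q_w(c)/\Gamma$. By (4), a deep word has the same center as every word within distance $t$ of it. The first pair with $u\le\Gamma Q_w(c)$ is uniform over that region, so
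$$\Pr[w\text{ is deep and has center }c]=Q_w(c)/\Gamma^2. \tag{5}$$

The helper string will name a table in which $w$ is deep, at a cost of about $\log\Gamma^2$ bits. The key will be extracted from the center. A smaller $\theta$ shortens the helper string but leaves less of the entropy of $w$ in the center. We choose $\theta$ just large enough that $k$ centers nearly determine $w$, for a suitable $k$. Then one center must carry about $m/k$ bits.

**Parameters.** Assume (2). Let $C_1$ be a large absolute constant, and let $C\ge\max(336,8C_1)$. Put
$$G=\log\frac{2n}{m-\ell},\quad \Lambda=\log\frac n\epsilon,\quad \eta=\frac\epsilon6,\quad v=\frac{m-\ell}4,\quad H=C_1(\Phi+\Lambda),\quad L=\ell+H.$$
By (2) we have $m-\ell\ge t$, so $G\le\log(2n/t)$ and $tG\le(m-\ell)/C$. Also $\Phi\le3tG$. Therefore $t/s\le1/C$ and $H\le2v$.

Let $k=\lfloor(\ell+2v)/(\ell+H)\rfloor$. Since $\ell+2v=m-2v\ge m/2$, we have
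$$1\le k\le n,\qquad \frac m{4L}\le k\le\frac{2v}H,\qquad kL\le m-2v. \tag{6}$$
Define $\theta$ by $(\cosh\theta)^k=8n/v$. Finally, put
$$a=2nk,\qquad d=\lceil a/\eta\rceil,\qquad D=\lceil2d\,\Gamma^2\rceil .$$

We will use $D$ tables, so let us bound $D$. Write $y=\ln\cosh\theta$. By (6), $y=\frac1k\ln\frac{32n}{m-\ell}\le14L/s$. Moreover $\theta=y+\ln(1+\sqrt{1-e^{-2y}})\le y+\sqrt{2y}$. Hence
$$\log\Gamma^2\le6t\theta\le\frac{84\,t(\ell+H)}s+32\,t\sqrt{\frac\ell s}+32\,t\sqrt{\frac Hs}\le\frac H2+1024\,\Phi .$$
The last step uses $84t/s\le1/4$ and $32t\sqrt{H/s}\le H/4+1024t^2/s$. Since $\log d=O(\Lambda)$, for large $C_1$ we get
$$\log D\le 3H/4. \tag{7}$$

**Choosing the Tables.** Say that a tuple $(c_1,\dots,c_k)$ *explains* $w$ if
$$\pi(w)=\frac{\prod_iQ_w(c_i)}{\sum_{x\in\{0,1\}^n}\prod_iQ_{x}(c_i)}\ \ge\ 2^{-v}.$$
Since $\pi$ is a probability distribution, a tuple explains at most $2^v$ words. The next lemma speaks only of individual words. This lets us avoid a union bound over sources.

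**Lemma 4.1.** *There are $D$ tables such that for every $w\in\{0,1\}^n$:*

1. *$w$ is deep in at least $d$ tables. Let $J_w$ be the set of indices of the first $d$ of them.*
2. *Among any $a$ indices in $J_w$, there are $k$ for which the centers of $w$ explain $w$.*

*Proof.* Choose the tables independently, and fix $w$. By (5) and the Chernoff bound, the first property fails with probability at most $e^{-d/4}\le e^{-3n}$. Given the set of tables in which $w$ is deep, its centers in them are independent samples from $Q_w$, again by (5).

Consider $k$ such samples. We have $1/\pi(w)=\prod_{i=1}^n(1+\lambda_i)$, where $\lambda_i$ is the likelihood ratio of the wrong value of bit $i$ to the right one. The $\lambda_i$ are independent, and
$$\mathbb E\sqrt{\lambda_i}=\big(2\sqrt{\rho(1-\rho)}\big)^k=(\cosh\theta)^{-k}=\frac v{8n}.$$
Using $\sqrt{1+\lambda}\le1+\sqrt\lambda$, we get $\mathbb E\,\pi(w)^{-1/2}\le e^{v/8}\le2^{v/4}$. By Markov's inequality, the samples fail to explain $w$ with probability at most $2^{-v/4}$.

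A set of $a$ indices splits into $2n$ disjoint groups of $k$. By (6), all the groups fail with probability at most $2^{-av/(4k)}\le2^{-aH/8}$. There are at most $(ed/a)^a\le(2e/\eta)^a$ such sets. For large $C_1$ we have $2^{H/8}\ge4e/\eta$, so the second property fails with probability at most $2^{-a}\le2^{-2n}$. A union bound over the $2^n$ words completes the proof. ∎

**Construction 1 (Correlated Sampling).** Fix tables as in Lemma 4.1, and let $c_j(w)$ be the center of $w$ in table $j$. Let $\mathsf{Ext}$ be as in Fact 2.1(c).

- To compute $\mathsf{Gen}(w)$, choose a uniform $j\in J_w$ and a uniform seed $x$. Output $R=\mathsf{Ext}(c_j(w);x)$ and $P=(j,x)$.
- To compute $\mathsf{Rep}(w',(j,x))$, output $\mathsf{Ext}(c_j(w');x)$.

**Theorem 4.2.** *There is an absolute constant $C$ such that, whenever $\epsilon\le1/4$, $m\le n$ and (2) hold, Construction 1 is an average-case $(n,m,\ell,t,\epsilon)$-fuzzy extractor with helper length $O(\Phi+\log(n/\epsilon))$.*

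*Proof.* Correctness holds because $w$ is deep in table $j$. The helper length follows from (7) and Fact 2.1(c).

For security, let $W$ be any source. Let $J$ be the chosen index, and let $Z=c_J(W)$. Let $T$ be the set of values that $(J,Z)$ takes with probability greater than $2^{-L}$, so that $|T|\le2^L$.

Call $w$ *exposed* if $(j,c_j(w))\in T$ for at least $a$ indices $j\in J_w$. By Lemma 4.1, every exposed word is explained by $k$ centers that occur in $T$. By (6), there are at most $|T|^k2^v\le2^{m-v}$ exposed words. Any other word produces a pair in $T$ with probability less than $a/d\le\eta$. Thus
$$\xi:=\Pr[(J,Z)\in T]\le\eta+2^{m-v}\,2^{-\mathbf H_\infty(W)} .$$

Suppose $\xi\le1/2$, and condition on $(J,Z)\notin T$. Then $(J,Z)$ has min-entropy at least $L-1$. By Fact 2.1(a) and (7),
$$\tilde{\mathbf H}_\infty(Z\mid J)\ge L-1-\log D\ge\ell+H/4-1 .$$
For large $C_1$ this meets the requirement of Fact 2.1(c). Removing the conditioning, the error is at most $2\eta+2\xi$. The same bound is trivial if $\xi>1/2$.

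Finally, let $\tilde{\mathbf H}_\infty(W\mid I)\ge m$. Apply the bound to $W$ conditioned on each value of $I$, and average. The error is at most $4\eta+2\cdot2^{-v}$. Since $v\ge H/2$, this is at most $6\eta=\epsilon$. ∎

### 4.2 An Efficient Construction for Linear Min-Entropy

When $m\ge\mu n$ and the key is short, signed sums can replace the tables. Split the input into $k$ blocks. A signed sum over a block with a constant fraction of uncertain bits fluctuates by about $\sqrt{n/k}$. The errors move an average sum by at most $t/k$. So the fluctuation survives the errors once $k$ is a large multiple of $t^2/n$.

We need three known tools, all computable in polynomial time.

1. For every $\gamma>0$ there is $\gamma'>0$ such that, at all large lengths, there are binary linear codes of rate at least $1-\gamma$ that correct a $\gamma'$ fraction of errors (e.g., [SS96]).
2. For every $\gamma>0$ there is $r\ge2$ such that $r$-wise independent signs give every halfspace its probability under uniform signs, up to an additive $\gamma$ [DGJSV10]. For constant $r$, a seed of $O(\log n)$ bits generates $n$ such signs.
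3. For every $\lambda>0$ there are constant-degree expanders on the set of seeds with the following property [AFWZ95]. Assign to each of $j$ steps of a random walk a set of density at most $\beta$. Then the walk meets all $j$ sets at their steps with probability at most $(\beta+\lambda)^j$.

We now fix constants that depend only on $\mu$. Choose $\sigma\in(0,1/2)$ with $h_2(\sigma)\le\mu/2$. Choose an integer $q$ such that codes of rate $1-\sigma/100$ correct a $4/q$ fraction of errors. Then choose a sufficiently large integer $M$, and use the second and third tools with $\gamma=\lambda=1/M$. Put
$$k=\Big\lceil \frac{M^2t^2}n+\ell+\log\frac n\epsilon\Big\rceil,\qquad \Delta=\Big\lceil\frac{\sqrt{n/k}}M\Big\rceil,\qquad E=\frac{\sigma k\log M}{32}.$$
Assume that $n$ is large and $t,\ell,\log(1/\epsilon)\le cn$. Here $c$ is so small that $k\le n/M^2$ and $4E\le\mu n/2$. Split the positions into blocks $B_1,\dots,B_k$ of size at most $2n/k$.

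**Construction 2 (Signed Sums).** To compute $\mathsf{Gen}(w)$:

1. Take a random walk through $k$ seeds. Use the $i$th seed to generate signs $a_j$ for $j\in B_i$.
2. Let $y_i=\sum_{j\in B_i}a_jw_j$. Let $z_i$ be $\lfloor y_i/\Delta\rfloor$, clipped to $[-M^2,M^2]$. Write $z$ in binary, with a fixed length of at most $3\log M$ bits per entry.
3. Output $R=H_x(z)$ for a random Toeplitz hash $H_x$. Let $P$ consist of the walk, the residues $z_i\bmod q$, the syndrome of $z$, and $x$.

To compute $\mathsf{Rep}(w',P)$:

1. Compute $z'$ from $w'$ in the same way.
2. Move each $z_i'$ to the nearest integer in $[-M^2,M^2]$ with the published residue.
3. Correct the result to $z$ using the syndrome, and output $H_x(z)$.

**Theorem 4.3.** *For every $\mu\in(0,1]$ there is $c>0$ with the following property. For large $n$, $\epsilon\le 1/4$ and $t,\ell,\log(1/\epsilon)\le cn$, Construction 2 is an efficient $(n,\mu n,\ell,t,\epsilon)$-fuzzy extractor. Its helper length is $O(t^2/n+\ell+\log(n/\epsilon))$, where the constant depends on $\mu$.*

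*Proof.* The helper length is $O(k)$. For correctness, note that $\sum_i|z_i-z_i'|\le t/\Delta+k\le2k$. So at most $4k/q$ entries are off by $q/2$ or more. The residues repair all other entries, and the syndrome repairs these.

For security, we first bound collisions. Let $w$ and $\tilde w$ differ in more than $\sigma n$ positions. Then at least $\sigma k/4$ blocks contain at least $\sigma n/(2k)$ of those positions each. In such a block, $z_i=\tilde z_i$ requires one of two events.

- The first is $|y_i-\tilde y_i|<\Delta$. A sum of $T$ uniform signs takes each value with probability at most $T^{-1/2}$. So this event has probability $O(1/(M\sqrt\sigma))$ for uniform signs, and at most $2/M$ more for ours.
- The second is $|y_i|\ge(M^2-1)\Delta$. Since $\mathbb E\,y_i^2\le2n/k\le2M^2\Delta^2$, it has probability $O(1/M^2)$.

For large $M$, the two probabilities and $\lambda$ sum to at most $M^{-1/2}$. By the property of the walk, $\Pr[z=\tilde z]\le M^{-\sigma k/8}=2^{-4E}$.

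Two independent samples of a source of min-entropy $\mu n$ are within distance $\sigma n$ with probability at most $2^{-\mu n/2}\le2^{-4E}$. Hence the collision probability of $z$, averaged over the walk, is at most $2^{1-4E}$. By Markov's inequality, except with probability $2^{1-E}$, the value of $z$ that occurs has probability at most $2^{-3E}$ given the walk.

Condition on that event. Then $z$ has average min-entropy at least $3E-1$ given the walk. The residues and the syndrome take at most $k(\log q+\frac{3\sigma}{100}\log M)\le E$ bits. By Fact 2.1(a) and (b), the error without the conditioning is at most $2^{2-E}+\frac12\sqrt{2^{\ell-2E+1}}$. For large $M$ we have $E\ge4k$, and this is at most $\epsilon$. ∎

## 5 The Exact Rate for Nearly Uniform Sources

For $\tau\ge0$ and $x\in[-1,1]$, define
$$F(\tau)=\frac1{\ln 2}\sup_{\beta\ge0}\Big(2\tau\beta-\int_0^1\ln\cosh(\beta u)\,du\Big),\qquad \phi(x)=1-h_2\Big(\frac{1+x}2\Big).$$
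We will use the standard duality
$$\phi(x)\ln2\ \ge\ zx-\ln\cosh z\quad\text{for all real }z,\quad\text{with equality at }x=\tanh z. \tag{8}$$

The function $F$ is convex and nondecreasing, and $F(\tau)=6\tau^2/\ln2+O(\tau^4)$ near 0. Since $\ln\cosh z\ge z-\ln2$, we have $F(1/4)\le1$. It follows that $F$ is continuous on $(0,1/4)$, and that $F(\tau)<4\tau$ there.

The expression under the supremum is concave in $\beta$. The integral $\int_0^1u\tanh(\beta u)\,du$ increases continuously from $0$ to $1/2$ as $\beta$ grows. So for $\tau\in(0,1/4)$ the supremum is attained at a unique $\beta$, for which (8) gives
$$2\tau=\int_0^1u\tanh(\beta u)\,du,\qquad F(\tau)=\int_0^1\phi(\tanh\beta u)\,du. \tag{9}$$

### 5.1 An Isoperimetric Inequality for Many Sets

Two sets can move apart by leaning in opposite directions in every coordinate. Many sets cannot all do so, and this makes each of them smaller.

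**Lemma 5.1.** *If nonempty sets $A_1,\dots,A_K\subseteq\{0,1\}^n$ have pairwise distances at least $2\tau n$, then*
$$\frac1K\sum_{i=1}^K\log\frac1{\operatorname{vol}(A_i)}\ \ge\ n\,F\big((1-1/K)\tau\big).$$

*Proof.* Fix $\beta\ge0$. We first show that any $x_1,\dots,x_K\in[-1,1]$ satisfy
$$\frac{\ln2}K\sum_i\phi(x_i)\ \ge\ \frac\beta{K^2}\sum_{i,i'}\frac{|x_i-x_{i'}|}2-\int_0^1\ln\cosh(\beta u)\,du. \tag{10}$$
Both sides are symmetric, so assume $x_1\le\dots\le x_K$. Put $u_i=(2i-K-1)/K$. Then
$$\frac1{K^2}\sum_{i,i'}\frac{|x_i-x_{i'}|}2=\frac1K\sum_iu_ix_i .$$
The $u_i$ are the midpoints of $K$ equal subintervals of $[-1,1]$. By convexity, the average of $\ln\cosh(\beta u_i)$ is at most the integral in (10). So (10) follows by averaging (8) with $x=x_i$ and $z=\beta u_i$.

Now we generate uniform elements $X_i\in A_i$ together, one bit at a time. Let $V_1,\dots,V_n$ be independent and uniform in $[0,1]$. Let $(1+x_{ij})/2$ be the probability that bit $j$ of a uniform element of $A_i$ is 1, given that its earlier bits are those already generated for $X_i$. Set $X_{ij}=1$ if $V_j\le(1+x_{ij})/2$, and $X_{ij}=0$ otherwise.

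Each $X_i$ is uniform on $A_i$, so the chain rule for entropy gives
$$\log\frac1{\operatorname{vol}(A_i)}=\sum_j\mathbb E\,\phi(x_{ij}).$$
Given $V_1,\dots,V_{j-1}$, the bits $X_{ij}$ and $X_{i'j}$ differ with probability $|x_{ij}-x_{i'j}|/2$. For $i\ne i'$ the words $X_i$ and $X_{i'}$ are always at least $2\tau n$ apart. Hence
$$\sum_j\mathbb E\,\frac1{K^2}\sum_{i,i'}\frac{|x_{ij}-x_{i'j}|}2\ \ge\ (1-1/K)\,2\tau n .$$
Apply (10) at each position $j$, take expectations, and sum over $j$. The lemma follows on taking the supremum over $\beta$. ∎

**Theorem 5.2.** *Let $m\le n$ be a positive integer and let $\epsilon\le1/4$. The helper length of an $(n,m,\ell,t,\epsilon)$-fuzzy extractor satisfies, for every integer $1\le j\le\ell$,*
$$h\ \ge\ m\,F\big((1-2^{1-j})\,t/m\big)-j-4 .$$

*Proof.* Truncate the key to $j$ bits. Apply Lemma 3.1 to an $m$-dimensional subcube, and then apply Lemma 5.1 inside that subcube. ∎

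### 5.2 A Matching Construction

The proof of Lemma 5.1 tells us what the extremal sets look like. In each coordinate, the biases of the different sets should be spread out like $\tanh(\beta u)$, with $u$ uniform in $[-1,1]$. The next lemma shows that the exponent is then attained, even by exponentially many sets.

**Lemma 5.3.** *For all $\tau\in(0,1/4)$ and $\gamma>0$, there are $\delta>2\tau$, $\kappa\in(0,\gamma]$ and an integer $b_0$ with the following property. For every large multiple $b$ of $b_0$, there are at least $2^{\kappa b}$ subsets of $\{0,1\}^b$ with pairwise distances at least $\delta b$. All have the same size, which is at least $2^{(1-F(\tau)-\gamma)b}$. They can be listed in time $2^{O(b)}$.*

*Proof.* Take $\beta$ slightly larger than the value in (9), and let $p(u)=(1+\tanh\beta u)/2$. Let $u,u'$ be independent and uniform in $[-1,1]$. Since $p$ is increasing and $\mathbb E[\operatorname{sign}(u-u')\mid u]=u$, we have
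$$\mathbb E|p(u)-p(u')|=\mathbb E[u\tanh\beta u]>2\tau,\qquad \mathbb E\,h_2(p(u))>1-F(\tau)-\gamma .$$
Replace $u$ by $K$ equally spaced points, and round the values of $p$ to multiples of $1/g$. For large constants $K$ and $g$ both strict inequalities survive. We obtain integers $e_1,\dots,e_K\in[0,g]$ and constants $\delta>2\tau$ and $\zeta>0$ such that
$$\frac1{K^2}\sum_{i,i'}|e_i-e_{i'}|\ge(\delta+\zeta)g,\qquad \frac1K\sum_i\log\binom g{e_i}\ge(1-F(\tau)-\gamma)g .$$

Let $b_0=gK$ and $b=gM$. Call a word $c\in\{1,\dots,K\}^M$ *balanced* if it uses each letter $M/K$ times. For balanced $c$, let $A_c$ consist of the strings whose $j$th group of $g$ bits has weight $e_{c_j}$, for every $j$. These sets have a common size, as large as claimed. The distance from $A_c$ to $A_{c'}$ is $\sum_j|e_{c_j}-e_{c'_j}|$.

Fix a balanced $c$. By Hoeffding's inequality, this sum is below $\delta b$ for at most an $e^{-2\zeta^2M}$ fraction of all words $c'$. At least an $(M+1)^{-K}$ fraction of all words are balanced. So a greedy search finds at least $e^{2\zeta^2M}(M+1)^{-K}$ balanced words whose sets are pairwise at least $\delta b$ apart. This exceeds $2^{\kappa b}$ for small $\kappa$ and large $b$. ∎

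We use these sets on blocks of logarithmic length. Let $q$ be the least power of two with $q\ge n$. Let $b$ be the least multiple of $b_0$ with $\kappa b\ge\log q$. Take $q$ of the sets, index them as $A_c$ for $c\in\mathit{GF}(q)$, and let $S$ denote their common size.

Their union has density $\nu=qS/2^b$. By averaging, some translate of the union covers at least a $\nu$ fraction of any given set. So a greedy search finds shifts $z_1,\dots,z_D$ whose translates cover $\{0,1\}^b$, where
$$D\le\lceil b/\nu\rceil\le\frac{2b\cdot2^b}{qS}. \tag{11}$$
Let $N=\lfloor n/b\rfloor$. Fix a constant $\chi>0$ with $(1-\chi)\delta>2\tau$. Take a Reed–Solomon code over $\mathit{GF}(q)$ of length $N$ and dimension $k=\lceil\chi N\rceil$. Its distance is $d=N-k+1\ge(1-\chi)N$. With $t=\lfloor\tau n\rfloor$ and $n$ large, we have
$$2t<\delta b\,d. \tag{12}$$

**Construction 3 (Concatenated Sets).** To compute $\mathsf{Gen}(w)$:

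1. Cut $w$ into blocks $w_1,\dots,w_N$ of $b$ bits, and ignore the remaining bits.
2. For each $i$, find the first $j_i$ such that $w_i\oplus z_{j_i}$ lies in one of the sets, say $A_{c_i}$.
3. Let $c=(c_1,\dots,c_N)$. Output $R=H_x(c)$ for a random Toeplitz hash $H_x$, and $P=(j_1,\dots,j_N,\mathsf{syn}(c),x)$.

To compute $\mathsf{Rep}(w',P)$:

1. For each $i$, find the set $A_{c_i'}$ nearest to $w_i'\oplus z_{j_i}$. Let $f_i$ be its distance, and let $\omega_i=\min(1,2f_i/(\delta b))$.
2. For each threshold $\vartheta\in(0,1]$, erase the symbols $c'_i$ with $\omega_i\ge\vartheta$. Run errors-and-erasures decoding to look for a word with the published syndrome. There are at most $N+1$ different erasure patterns.
3. Among the results, find a word $\hat c$ for which the distances from $w_i'\oplus z_{j_i}$ to $A_{\hat c_i}$ sum to at most $t$. Output $H_x(\hat c)$.

**Theorem 5.4.** *For all $\tau\in(0,1/4)$ and $\gamma'>0$ there is $c_0>0$ with the following property. For large $n$, there is an efficient average-case $(n,(1-c_0)n,\lfloor c_0n\rfloor,\lfloor\tau n\rfloor,2^{-c_0n})$-fuzzy extractor with helper length at most $(F(\tau)+\gamma')n$. The degree of the polynomial running time depends on $\tau$ and $\gamma'$.*

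*Proof.* Use Construction 3 with $\gamma=\gamma'/4$. It is efficient because $b=O(\log n)$.

*Correctness.* Suppose block $i$ has $t_i$ errors. Always $t_i\ge f_i$. If $c_i'\ne c_i$, then also $t_i\ge\delta b-f_i$.

Charge 1 for an erasure and 2 for a wrong symbol that is not erased. For uniform $\vartheta$, the expected charge of block $i$ is $\omega_i$ if $c_i'=c_i$, and $2-\omega_i$ otherwise. In both cases it is at most $2t_i/(\delta b)$. By (12), some threshold has total charge below $d$, and for that threshold the decoder returns $c$.

The word $c$ passes the test in Step 3. Any other word with the same syndrome differs from $c$ in at least $d$ places. If it passed too, we would have $\delta b\,d\le2t$, contradicting (12).

*Helper length.* We have $(\kappa-o(1))n\le N\log q\le\kappa n$. So $x$ has at most $2\kappa n\le2\gamma n$ bits. By (11), the rest of $P$ has at most
$$N\log(Dq)\le N(b-\log S+\log2b)\le(F(\tau)+\gamma+o(1))\,n$$
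bits. The total is at most $(F(\tau)+4\gamma)n$.

*Security.* Let $Y$ consist of the indices $j_i$, the syndrome, the ignored bits, and the lexicographic rank of each $w_i\oplus z_{j_i}$ within $A_{c_i}$. By (11), the logarithm of the number of values of $Y$ is at most
$$N\log D+(N-k)\log q+(n-Nb)+N\log S\ \le\ n+N\log2b-k\log q .$$
The right side is at most $(1-\chi\kappa+o(1))n$.

Given $Y$, the words $w$ and $c$ determine each other. So by Fact 2.1(a), $c$ has average min-entropy at least $(\chi\kappa-c_0-o(1))n$ given $Y$ and the side information. Apart from $x$, the helper string is a part of $Y$. Take $c_0=\chi\kappa/5$ and apply Fact 2.1(b). ∎

Together, the two theorems determine the rate.

**Corollary 5.5.** *Fix $\tau\in(0,1/4)$ and let $t=\lfloor\tau n\rfloor$. Suppose $n-o(n)\le m\le n$, $\ell\to\infty$, $\ell=o(n)$ and $2^{-o(n)}\le\epsilon\le1/4$. Then the least helper length of an $(n,m,\ell,t,\epsilon)$-fuzzy extractor is $(F(\tau)+o(1))\,n$.*

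*Proof.* Such an extractor is also secure for min-entropy $n$. Apply Theorem 5.2 with $m=n$ and $j=\ell$, and use the continuity of $F$. For the upper bound, apply Theorem 5.4 for each fixed $\gamma'$ and truncate the key. ∎

**Remark.** Two questions remain open. We do not know the exact rate when $m/n$ is bounded away from 1 or $\ell/n$ is bounded away from 0. We also do not know whether the term $t\sqrt{\ell/s}$ can be attained in polynomial time when it dominates $\Phi$.

## Appendix A Proof of Lemma 3.2

All expectations are over the uniform distribution on $\Omega^N$. The three standard inequalities used below can be found in [BLM13].

**Part (a).** Let $A$ and $B$ be two of the sets, and let $f$ be the distance to $A$. By the bounded differences inequality, $f$ deviates from its mean by at least $t/2$ in a given direction with probability at most $e^{-t^2/(2N)}$. We have $f=0$ on $A$ and $f>t$ on $B$. So one of the two sets has density at most $e^{-t^2/(2N)}$.

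**Part (b).** Note that $t<N$. Han's inequality says that a random choice of $N-t$ coordinates of a random word keeps, on average, at least a $1-t/N$ fraction of its Shannon entropy. Apply it to a uniform element of one of the sets. It follows that the densities of the projections of that set onto $N-t$ coordinates have geometric mean at least $\alpha^{1-t/N}$. Their arithmetic mean is no smaller.

For each choice of coordinates, the projections of the $K$ sets are disjoint. Hence $K\alpha^{1-t/N}\le1$. Since $\alpha\le1/K$, this gives $K\alpha\le\alpha^{t/N}\le K^{-t/N}$.

**Part (c).** If $\ln K>N$, the claim follows from (b). So assume $\ln K\le N$.

For $f\ge0$, let $\operatorname{Ent}(f)=\mathbb E[f\ln f]-\mathbb E f\,\ln\mathbb E f$. The tensorization inequality says that $\operatorname{Ent}(f)\le\sum_{j=1}^N\mathbb E\operatorname{Ent}_j(f)$. Here $\operatorname{Ent}_j$ is computed along a line on which only coordinate $j$ varies.

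Consider a function $g$ that is not identically zero on such a line, and let $g'$ be an independent copy of its value. From $\ln x\le x-1$ we get
$$\operatorname{Ent}_j(g^2)\le\frac{\operatorname{Var}(g^2)}{\mathbb Eg^2}=\frac{\mathbb E[(g-g')^2(g+g')^2]}{2\,\mathbb Eg^2}\le2(\max g-\min g)^2,$$
where all quantities are taken along the line.

Now let $B$ be a nonempty set and $r\ge1$ an integer. Let $g(x)=\max(0,\,r-\operatorname{dist}(x,B))$. The function $g$ varies by at most 1 on every line. It vanishes on every line that is not contained in $B^r$. So $\operatorname{Ent}(g^2)\le2N\operatorname{vol}(B^r)$. On the other hand, $g$ is supported in $B^r$, so Jensen's inequality gives $\operatorname{Ent}(g^2)\ge\mathbb Eg^2\cdot\ln(1/\operatorname{vol}(B^r))$. Since $\mathbb Eg^2\ge r^2\operatorname{vol}(B)$, we obtain
$$\operatorname{vol}(B^r)\ \ge\ \operatorname{vol}(B)\cdot\frac{r^2}{2N}\ln\frac1{\operatorname{vol}(B^r)} .$$

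Take $r=\lceil2\sqrt{N/\ln K}\,\rceil\le3\sqrt{N/\ln K}$. Then $\operatorname{vol}(B^r)\ge2\operatorname{vol}(B)$ whenever $\operatorname{vol}(B^r)\le1/K$.

The $\lfloor t/2\rfloor$-neighborhoods of the $K$ sets are disjoint, so one of them has density at most $1/K$. Starting from that set, we can apply the doubling step $\lfloor t/(2r)\rfloor$ times. Therefore
$$\log\frac1{K\alpha}\ \ge\ \Big\lfloor\frac t{2r}\Big\rfloor\ \ge\ \frac t6\sqrt{\frac{\ln K}N}-1.\qquad ∎$$
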